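# A short proof of accelerated convergence for violation-free distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tan, Wu, Dimarogonas and Johansson showed that convex problems with linear coupling constraints can be solved over a network at the rate $O(1/t^2)$ while every iterate stays feasible. Their proof combines the sensitivity theory of nonlinear programs with an external convergence theorem. This note gives a short, self-contained proof with the same assumptions, step-sizes and constants. First, we observe that changing the auxiliary variables only translates the local feasible sets. This yields one two-sided inequality, which contains the convexity, the gradient formula and the smoothness of the optimal value function. Then, the rate follows from that inequality by a three-line telescoping estimate. Finally, we note that strong convexity serves only to guarantee that minimizers exist, so the same rate holds for smooth convex objectives whenever they do.

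## 1 Introduction

When networked agents share a limited resource, an optimization algorithm may have to be stopped early and its current output put to use. Such an algorithm is called violation-free if that output always satisfies the coupling constraints. The main result of [1], Theorem 1 there, states that a distributed accelerated dual averaging method is violation-free and has objective error $O(1/t^2)$. The purpose of this note is to prove that theorem by elementary means. All statement numbers and comparisons refer to the arXiv version of [1] from April 2024.

### 1.1 Related works

Splitting a coupling constraint by means of auxiliary variables and a graph matrix was used in [2,3]. The authors in [4] applied this splitting in continuous time, and showed that the local multipliers provide a subgradient of the resulting optimal value function $\phi$.

Acceleration requires $\nabla\phi$ to be Lipschitz, and this is where most of the work in [1] lies. The authors in [1] obtained differentiability from strong duality and the uniqueness of the Karush-Kuhn-Tucker (KKT) multipliers. They obtained Lipschitz continuity from the second-order sensitivity theory of [5]. To estimate the constant, they applied the implicit function theorem to the KKT system, separated active from inactive constraints, and referred to the literature for weakly active ones. The rate was then quoted from [6, Theorem 3.4], whose proof tracks an approximate duality gap.

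Smoothness of optimal value functions is also known in neighboring settings. Partial minimization over a fixed set is treated in [7, Lemma B.7] by a variant of Danskin's theorem. Surjective equality constraints are treated in [8, Theorem 5.13]. For constraint-coupled problems, the authors in [9] analyzed a related outer function through Fenchel conjugation and applied Nesterov's method to it. These are the results closest to our Lemma 1. We use none of them.

### 1.2 Our contribution

Our observation is that, under the rank condition of [1], the local feasible sets for different auxiliary variables are translates of one another. The resulting proof has the following features:

- i) It handles equalities and inequalities together. It uses no dual function, Hessian, active set or sensitivity theorem, and it never compares the minimizers or multipliers of two subproblems.
- ii) It derives the rate directly, without quoting a convergence theorem.
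- iii) It gives an explicit Lipschitz constant, which corrects the estimate in [1, Proposition 2], and it covers non-strongly convex objectives at no extra cost.

The other ingredients are not new. The reformulation and the algorithm are those of [1]. Bounding a partial minimum by freezing its minimizer is a standard device when the feasible set is fixed. That a two-sided bound is all a first-order method needs is the viewpoint of [10]. Our telescoping step is the usual potential argument for Nesterov's acceleration [11,12,13].

### 1.3 Paper organization and notation

Section 2 states the problem. Section 3 recalls the reformulation and the algorithm, and proves the key inequality. Section 4 proves the theorem, and Section 5 removes strong convexity. Section 6 gives an example, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, $\mathrm{col}$ for vertical stacking, and $\mathrm{blkdiag}$ for a block diagonal matrix. Apart from linear algebra, we use only the following textbook facts about a differentiable function $\psi:\mathbb R^n\to\mathbb R$ [11,14].

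- **(F1)** If $\nabla\psi$ is $L$-Lipschitz, then $\psi(u+h)\le\psi(u)+\langle\nabla\psi(u),h\rangle+\frac L2\|h\|^2$ for all $u,h$.
- **(F2)** If $x$ minimizes $\psi$ over a set $\mathcal X$ defined by finitely many linear equalities and inequalities, then $\langle\nabla\psi(x),u-x\rangle\ge0$ for all $u\in\mathcal X$, and KKT multipliers exist at $x$.
- **(F3)** If $\psi$ is strongly convex, it has a unique minimizer on every nonempty closed convex set.

## 2 Problem statement

### 2.1 Basic setup

Agent $i=1,\dots,N$ holds a variable $x_i\in\mathbb R^{d_i}$ and a cost $f_i:\mathbb R^{d_i}\to\mathbb R$. With $x=\mathrm{col}(x_1,\dots,x_N)$, the problem is

$$
\min_x\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N(A_ix_i+b_i)\le0,\quad \sum_{i=1}^N(E_ix_i+g_i)=0. \tag{1}
$$

There are $M$ inequalities and $Q$ equalities, numbered $l=1,\dots,M+Q$ with the inequalities first. Let $x^*$ be a solution of (1).

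Let $B_i^{[l]}$ and $c_i^{[l]}$ be the $l$-th rows of $\mathrm{col}(A_i,E_i)$ and $\mathrm{col}(b_i,g_i)$. The agents involved in constraint $l$ form the set

$$
\mathcal V^{[l]}=\{i:\ B_i^{[l]}\ne0\ \text{ or }\ c_i^{[l]}\neq0\}.
$$

A constraint that involves no agent holds trivially and is discarded.

### 2.2 Communication network

The agents communicate over an undirected graph. Let $\mathcal G^{[l]}$ be its subgraph induced by $\mathcal V^{[l]}$.

**Assumption 1.** Every $\mathcal G^{[l]}$ is connected.

Each $\mathcal G^{[l]}$ carries a symmetric matrix $P^{[l]}=[p_{ij}^{[l]}]$ with unit row sums. The weight $p^{[l]}_{ij}$ is positive if $i$ and $j$ are equal or adjacent, and zero otherwise. Since

$$
v^T(I-P^{[l]})v=\tfrac12\sum_{i,j}p^{[l]}_{ij}(v_i-v_j)^2,
$$

Assumption 1 implies that the null space of $I-P^{[l]}$ is spanned by $\mathbf 1$. By symmetry,

$$
\mathrm{Range}(I-P^{[l]})=\{v:\ \mathbf 1^Tv=0\}. \tag{2}
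$$

## 3 Problem reformulation and algorithm

In this section, we put the reformulation of [1] in stacked form and bound its optimal value function from both sides.

### 3.1 Problem reformulation

Introduce a scalar $y_i^{[l]}$ for each $l$ and each $i\in\mathcal V^{[l]}$. Collect these scalars into blocks $y^{[l]}$, and the blocks into a vector $y$. With the same indexing, define matrices $B,W$, a vector $c$ and a cone $\mathcal K$ by

$$
\begin{aligned}
&(Bx+c)_i^{[l]}=B_i^{[l]}x_i+c_i^{[l]},\qquad W=\mathrm{blkdiag}(I-P^{[1]},\dots,I-P^{[M+Q]}),\\
&\mathcal K=\{r:\ r^{[l]}\le0\text{ for }l\le M,\ \ r^{[l]}=0\text{ for }l>M\}.
\end{aligned}
$$

The reformulated constraints of [1] say that $x$ belongs to the polyhedron

$$
\mathcal X(y)=\{x:\ Bx+Wy+c\in\mathcal K\}. \tag{3}
$$

**Proposition 1.** Under Assumption 1, the feasible set of (1) is $\bigcup_y\mathcal X(y)$.

**Proof.** Let $r=Bx+c$, so that the left-hand side of constraint $l$ in (1) is $\mathbf 1^Tr^{[l]}$. By (2), as $y^{[l]}$ varies, $r^{[l]}+(I-P^{[l]})y^{[l]}$ ranges over exactly the vectors with coordinate sum $\mathbf 1^Tr^{[l]}$. One of these vectors is nonpositive (resp. zero) if and only if that sum is nonpositive (resp. zero). ∎

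For fixed $y$, minimizing $f$ over $\mathcal X(y)$ separates across the agents. Agent $i$ solves

$$
\min_{x_i}f_i(x_i)\quad\text{s.t.}\quad B_i^{[l]}x_i+y_i^{[l]}-\sum_{j}p_{ij}^{[l]}y_j^{[l]}+c_i^{[l]}\ \begin{cases}\le0,& l\le M,\\ =0,& l>M,\end{cases} \tag{4}
$$

with one constraint for each $l$ such that $i\in\mathcal V^{[l]}$. Let $B_i$ be the matrix formed by the rows $B_i^{[l]}$ appearing in (4).

**Assumption 2.** There are $\nu\ge0$ and $\alpha>0$ such that, for every $i$,

- i) $f_i$ is $\nu$-strongly convex (merely convex if $\nu=0$) and $\nabla f_i$ is $\alpha$-Lipschitz;
- ii) $B_i$ has full row rank.

By separability, $f$ satisfies i) with the same constants. Up to the order of its rows, $B$ equals $\mathrm{blkdiag}(B_1,\dots,B_N)$, so it has full row rank. Hence $Bx=-Wy-c$ is always solvable, and $\mathcal X(y)$ is never empty.

For $\nu>0$, (F3) provides a minimizer $x(y)$ of $f$ over $\mathcal X(y)$. By (F2), the problems (4) have KKT multipliers. We stack them, for inequalities and equalities alike, into a vector $\lambda(y)$ indexed like $y$. The only property of $\lambda(y)$ that we need is stationarity:

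$$
\nabla f(x(y))+B^T\lambda(y)=0. \tag{5}
$$

### 3.2 Perturbed function and minimization algorithm

Define

$$
\phi(y)=\min_{x\in\mathcal X(y)}f(x)=f(x(y)),\qquad T=B^T(BB^T)^{-1}W.
$$

By Proposition 1, $\phi$ attains its minimum, which equals $f(x^*)$. The matrix $T$ satisfies $BT=W$, and appears only in the analysis.

**Lemma 1.** Let Assumption 2 hold with $\nu>0$. For all $y$ and $h$,

$$
0\ \le\ \phi(y+h)-\phi(y)-\langle W\lambda(y),h\rangle\ \le\ \frac\alpha2\|Th\|^2. \tag{6}
$$

In particular, $\phi$ is convex and differentiable, with $\nabla\phi(y)=W\lambda(y)$.

**Proof.** Since $B(u-Th)+W(y+h)=Bu+Wy$ for every $u$, we have $\mathcal X(y+h)=\mathcal X(y)-Th$. Therefore

$$
\phi(y+h)=\min_{u\in\mathcal X(y)}f(u-Th). \tag{7}
$$

Write $x=x(y)$ and $s=W\lambda(y)$. By (5) and $BT=W=W^T$, we have $\langle\nabla f(x),-Th\rangle=\langle s,h\rangle$. For every $u\in\mathcal X(y)$, the convexity of $f$ and (F2) give

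$$
f(u-Th)\ \ge\ f(x)+\langle\nabla f(x),u-x\rangle+\langle s,h\rangle\ \ge\ \phi(y)+\langle s,h\rangle.
$$

For the particular choice $u=x$, (F1) gives

$$
f(x-Th)\ \le\ \phi(y)+\langle s,h\rangle+\frac\alpha2\|Th\|^2.
$$

In view of (7), these are the two sides of (6). The remainder in (6) is $O(\|h\|^2)$, so $s=\nabla\phi(y)$. It is nonnegative, so $\phi$ is convex. ∎

Each coordinate of $W\lambda(y)$ involves only the multipliers of one agent and its neighbors. The accelerated method of [6] can thus be run on $\phi$ over the network, as follows.

---

**Algorithm 1** (the method of [1], in stacked form)

**Input:** any $y^{(0)}$, and weights $\gamma_t>0$.

Set $\Gamma_0=0$, $\Gamma_t=\sum_{\tau=1}^t\gamma_\tau$ and $\hat y^{(0)}=z^{(0)}=y^{(0)}$. For $t=1,2,\dots$:

1. Set $y^{(t)}=\big(\Gamma_{t-1}\hat y^{(t-1)}+\gamma_tz^{(t-1)}\big)/\Gamma_t$.
2. Exchange $y^{(t)}$ between neighbors, solve (4) at $y^{(t)}$, and exchange the multipliers.
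3. Set $z^{(t)}=z^{(t-1)}-\gamma_tW\lambda(y^{(t)})$.
4. Set $\hat y^{(t)}=\big(\Gamma_{t-1}\hat y^{(t-1)}+\gamma_tz^{(t)}\big)/\Gamma_t$.

**Output** when stopped at time $t$: $x(\hat y^{(t)})$.

---

**Remark 1.** This is the recursion of [6] that the proof of [1, Theorem 1] invokes. The listing printed in [1] has two slips relative to it. It computes the gradient before updating $y$, and it omits the term $y^{(0)}$ from $z^{(1)}$, which matters only if $y^{(0)}\ne0$. Section 6 shows that the stated bound fails if either is taken literally.

## 4 Convergence analysis

### 4.1 Computing Lipschitz constants

The step-size rule refers to a Lipschitz constant of $\nabla\phi$. One follows from (6) by a classical one-step argument (cf. [11, Theorem 2.1.5]).

**Proposition 2.** Let Assumption 2 hold with $\nu>0$. Every positive $L\ge\alpha\|T\|^2$ is a Lipschitz constant of $\nabla\phi$.

**Proof.** Fix $y,y'$ and put $d=\nabla\phi(y')-\nabla\phi(y)$. Let $D(u)=\phi(u)-\phi(y)-\langle\nabla\phi(y),u-y\rangle$. Applying (6) at $y$, then at $y'$, then at $y$ again, we obtain

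$$
0\le D(y'-d/L)\le D(y')-\frac{\|d\|^2}{2L}\le\frac L2\|y'-y\|^2-\frac{\|d\|^2}{2L}.
$$

Hence $\|d\|\le L\|y'-y\|$. ∎

In terms of local data, $\|B^T(BB^T)^{-1}\|^2=1/\lambda_{\min}(BB^T)$ gives

$$
\alpha\|T\|^2\le\frac{\alpha\,\max_l\|I-P^{[l]}\|^2}{\min_i\lambda_{\min}(B_iB_i^T)}. \tag{8}
$$

Here $\lambda_{\min}$ is the smallest eigenvalue, and $i$ ranges over the agents with at least one constraint.

### 4.2 Rate of convergence

**Theorem 1** ([1, Theorem 1]). Let Assumptions 1 and 2 hold with $\nu>0$, and let $\alpha_\phi>0$ be any Lipschitz constant of $\nabla\phi$. Run Algorithm 1 with $\gamma_t=\gamma(t+1)$, where $0<\gamma\le1/(2\alpha_\phi)$. Then, for every $t\ge1$, the point $x(\hat y^{(t)})$ is feasible for (1), and for every minimizer $y^*$ of $\phi$,

$$
f\big(x(\hat y^{(t)})\big)-f(x^*)\le\frac{\|y^{(0)}-y^*\|^2}{2\Gamma_t}=\frac{\|y^{(0)}-y^*\|^2}{\gamma\,t(t+3)}. \tag{9}
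$$

For $\gamma=1/(2\alpha_\phi)$, the right-hand side equals $\dfrac{2\alpha_\phi\|y^{(0)}-y^*\|^2}{t(t+3)}$.

**Proof.** Feasibility follows from Proposition 1, because $x(\hat y^{(t)})\in\mathcal X(\hat y^{(t)})$.

Fix $t\ge1$, and put $s=W\lambda(y^{(t)})$ and $\ell(u)=\phi(y^{(t)})+\langle s,u-y^{(t)}\rangle$. By Lemma 1, $s=\nabla\phi(y^{(t)})$ and $\ell\le\phi$. The updates and the step-size rule give

$$
\hat y^{(t)}-y^{(t)}=-\frac{\gamma_t^2}{\Gamma_t}s,\qquad \alpha_\phi\gamma_t^2\le\frac{\gamma(t+1)^2}2\le\frac{\gamma\,t(t+3)}2=\Gamma_t. \tag{10}
$$

Consequently,

$$
\begin{aligned}
\Gamma_t\phi(\hat y^{(t)})
&\le\Gamma_t\ell(\hat y^{(t)})+\tfrac12\|\gamma_ts\|^2\\
&=\Gamma_{t-1}\ell(\hat y^{(t-1)})+\gamma_t\ell(z^{(t)})+\tfrac12\|\gamma_ts\|^2\\
&\le\Gamma_{t-1}\phi(\hat y^{(t-1)})+\gamma_t\phi(y^*)+\langle\gamma_ts,z^{(t)}-y^*\rangle+\tfrac12\|\gamma_ts\|^2.
\end{aligned}
$$

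The first line is (F1) for $\phi$ combined with (10). The second is step 4, since $\ell$ is affine. The third uses $\ell\le\phi$ at $\hat y^{(t-1)}$ and at $y^*$.

Because $z^{(t-1)}=z^{(t)}+\gamma_ts$, the last two terms add up to $\frac12\|z^{(t-1)}-y^*\|^2-\frac12\|z^{(t)}-y^*\|^2$. Summing over the iterations $1,\dots,t$ therefore yields

$$
\Gamma_t\phi(\hat y^{(t)})\le\Gamma_t\phi(y^*)+\tfrac12\|y^{(0)}-y^*\|^2.
$$

Since $\phi(\hat y^{(t)})=f(x(\hat y^{(t)}))$ and $\phi(y^*)=f(x^*)$, this is (9). ∎

## 5 Extension to non-strongly convex case

For $\nu=0$, the authors in [1] switched to a projected gradient method on a box containing $y^*$, and obtained the rate $O(1/\sqrt t)$ [1, Theorem 2]. That result presupposes that (1) and (4) have solutions. Under the same premise, no change of algorithm is needed.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\nu=0$. Suppose that (1) has a solution and that the problems (4) have solutions for every $y$. Then the conclusions of Lemma 1, Proposition 2 and Theorem 1 hold, for any choice of the minimizers $x(y)$.

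**Proof.** The condition $\nu>0$ was used only through (F3), to produce $x(y)$. The uniqueness of $x(y)$ was never used. ∎

## 6 Illustrative example

This section is not part of the proof. It shows that the constant in Proposition 2 can be exact, and it justifies Remark 1.

Take two adjacent agents with scalar variables, costs $f_i(x_i)=\frac\alpha2x_i^2$, and the single constraint $(x_1+1)+(x_2-1)=0$. Let $P^{[1]}=\frac12\mathbf 1\mathbf 1^T$. Then $B=I$, $c=(1,-1)^T$, and $T=W$ is the orthogonal projector onto the span of $c$. Hence

$$
\phi(y)=\frac\alpha2\|W(y+c)\|^2,
$$

and $y^*=-c$ is a minimizer.

*The Lipschitz constant.* The least Lipschitz constant of $\nabla\phi$ is $\alpha$, which equals both sides of (8). The two estimates in [1, Proposition 2] combine to $\sqrt{2\alpha}$, which is too small when $\alpha>2$. The bound (8) should be used in their place.

*The listing.* Let $\alpha=\alpha_\phi=1$ and $\gamma=1/2$, so that $\gamma_1=1$, $\gamma_2=3/2$ and $\Gamma_2=5/2$.

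- Start from $y^{(0)}=0$, and suppose iteration 2 uses the gradient computed before $y$ is updated. Then $\hat y^{(2)}=-1.9c$. The objective error is $0.81$, whereas the right-hand side of (9) is $0.4$.
- Start from $y^{(0)}=y^*$ with the updates in the correct order, but omit $y^{(0)}$ from $z^{(1)}$. Then $\hat y^{(2)}=-0.9c$. The objective error is $0.01$, whereas the right-hand side of (9) is $0$.

From either starting point, Algorithm 1 as written above has zero error for all $t\ge1$.

## 7 Conclusion

This note proved the convergence theorem of [1] from the identity $\mathcal X(y+h)=\mathcal X(y)-Th$ and three textbook facts. The same argument supplied an explicit step-size bound and extended the accelerated rate to smooth convex objectives whose subproblems are solvable. The identity relies on the linearity of the constraints and on the solvability of $BT=W$, so nonlinear coupling constraints and general rank-deficient ones remain outside its scope.
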